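Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# The best selective genotyping along the genome: sharp budgets for gene mapping and for genomic prediction in a sparse backcross model

We determine how many genotypes must be read to predict a trait or to map its genes, among all strategies that see the phenotypes and then choose individuals and markers sequentially. The setting is an additive backcross with Gaussian noise and Haldane's model. The chromosomes share a fixed marker map, and at most $m$ QTLs of comparable size lie on markers of distinct chromosomes. The numbers of individuals and of chromosomes grow as powers of $m$ larger than one. When all effects are positive, we obtain the limiting minimax prediction error as an explicit function of the budget. For unknown signs, we determine the prediction budget within a factor two, and the exact exponent of the minimax number of mapping errors. Designs based on the phenotypes alone need a budget of larger order for any nontrivial worst-case prediction. The optimal strategy selects extreme residuals and uses a new sequential test that levels the likelihood ratio process along each chromosome.

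**Keywords:** Selective Genotyping, Genomic Selection, Sequential Design, High-Dimensional Linear Model, Minimax Risk, Sparsity

**AMS Subject Classification:** Primary 62L05; 62C20; 62P10

## 1. Motivation

When phenotypes are cheaper than genotypes, it pays to genotype only the individuals with extreme phenotypes [9, 10]. This is selective genotyping, a standard design for finding a Quantitative Trait Locus (QTL). The SgenoLasso [16] analyses such data in the presence of several QTLs. The AdaptSgenoLasso [15] lets the selection vary along the genome: the most extreme individuals are read on a dense map, and further individuals on a sparse map. In [15], this design is compared with two others by counting the genotypes read, phenotyping being free.

That comparison raises a more basic question. If any individual may be read at any marker, in any order, how many reads does a given accuracy require, and where should they go? We answer this question in a sparse model with many QTLs and a fixed heritability.

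Earlier work in genetics optimizes within particular families of designs. The selected fraction is studied in [6], its trade-off with marker density in [18], and sequential schemes in [13, 17]. Sampling extreme residuals is known to be efficient for small effects when the covariates are available for everyone [20]. Here, the covariates that define the residual must first be discovered, and then paid for.

The closest mathematical results belong to adaptive sensing [7]. Malloy and Nowak [12] and Castro [2] studied the recovery of $m$ signals among independent coordinates. Sequential recovery takes of order $(\log m)/D$ samples per coordinate, where $D$ is the Kullback–Leibler information of one sample. In our problem the markers are linked, and $D$ is not given: it depends on the individual chosen and on the QTLs already found. Regression with a limited number of observed attributes [3, 8, 14] uses a similar notion of cost, but these works concern rates and do not select extreme responses.

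## 2. Model

We consider a backcross with $C$ independent chromosomes. Each carries $K$ markers at fixed locations $t_1<\dots<t_K$, in Morgans. A locus is a pair $s=(c,k)$, and its genotype is a fair sign $X(s)$. Under Haldane's model, $X(c,1),\dots,X(c,K)$ is a Markov chain with correlation matrix
$$\Sigma=(\rho_{kl}),\qquad \rho_{kl}=e^{-2|t_k-t_l|}.$$
The centred trait is
$$Y=g(X)+\sigma\varepsilon,\qquad g(X)=\sum_{s\in S}q_sX(s), \tag{1}$$
where $\varepsilon$ is standard Gaussian and independent of $X$. The unknown set $S$ of QTLs contains at most one locus per chromosome.

Fix $h^2\in(0,1)$ and $A\ge1$, and set $\sigma^2=1-h^2$ and $q=h/\sqrt m$. The class $\mathcal Q^\pm$ consists of the models (1) with
$$q\le |q_s|\le Aq\quad (s\in S),\qquad \sum_{s\in S}q_s^2\le h^2 .$$
Thus there are at most $m$ QTLs, and the heritability is at most $h^2$. The subclass $\mathcal Q^+$ requires all $q_s>0$: the increasing alleles come from one known parental line.

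There are $n$ i.i.d. individuals $(X_j,Y_j)$. Throughout the paper, $m\to\infty$ and
$$n=m^{\alpha+o(1)},\qquad C=m^{\beta+o(1)},\qquad \alpha>1,\quad\beta>1. \tag{2}$$

A *call* reveals one genotype $X_j(c,k)$. A *strategy with budget $B$* observes all the phenotypes and then makes at most $B$ calls. Each call may depend on all earlier observations and on independent randomization. The strategy knows the class, but neither $S$ nor the effects. It is *one-stage* if its calls do not depend on the genotypes observed. Classical selective genotyping and the design of [15] are one-stage.

The strategy returns a predictor $\hat g$, which may be any function of the genome, or a set of loci $\hat S$. Let $\|\cdot\|$ be the $L^2$ norm over the genome of a new individual. We study
$$\mathcal R^{+}(B)=\inf\sup_{\mathcal Q^+}\frac{\mathrm E\|\hat g-g\|^2}{h^2},\qquad \mathcal E(B)=\inf\sup_{\mathcal Q^\pm}\mathrm E\,\#(\hat S\triangle S),$$
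where the infima run over all strategies with budget $B$. We define $\mathcal R^\pm(B)$ in the same way, with $\mathcal Q^\pm$ in place of $\mathcal Q^+$.

## 3. Outline

### 3.1. *Preliminaries*

The marker map enters our results only through an effective number of markers,
$$M=C\nu,\qquad \nu=1+\sum_{k=1}^{K-1}\tanh\{2(t_{k+1}-t_k)\}.$$
The number $\nu$ is the magnitude [11] of the set $\{4t_k\}$. It is close to $K$ for distant markers. It tends to $1+2(t_K-t_1)$ as the map becomes dense.

The choice of individuals enters through the following function of $v\in[\sigma^2,1]$:
$$I(v)=\max\left\{\left(x+y\sqrt{1/v-1}\right)^2:\ x,y\ge0,\ \ x^2+y^2\le\alpha-1,\ \ y^2\le\beta-1\right\}. \tag{3}$$
Explicitly,
$$I(v)=\begin{cases}(\alpha-1)/v&\text{if }(\alpha-1)(1-v)\le\beta-1,\\[2pt] \left\{\sqrt{\alpha-\beta}+\sqrt{(\beta-1)(1/v-1)}\right\}^2&\text{otherwise.}\end{cases}$$
The function $I$ is positive, continuous and nonincreasing. Moreover, $vI(v)$ is nondecreasing. Indeed, in the second case it equals $(\alpha-1)\cos^2(\phi-\phi_0)$, where $\cos^2\phi=v$, $\sin^2\phi_0=(\beta-1)/(\alpha-1)$ and $0<\phi_0<\phi<\pi/2$. Last, we set
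$$\Phi(a)=\int_0^a\frac{dx}{I(\sigma^2+h^2e^{-x})}.$$

### 3.2. *Roadmap*

Section 4 states the results. Theorem 4.1, the main one, concerns prediction. Theorem 4.2 concerns gene mapping, and Theorem 4.3 concerns one-stage designs. Section 5 introduces the strategy. The upper bounds are proved in Section 6 and the lower bounds in Section 7.

The letter $\kappa$ denotes positive constants that do not depend on $m$ and may change from line to line. We write $z=\sqrt{2\log m}$.

## 4. Some theoretical results

All statements refer to the model of Section 2, under assumption (2).

### 4.1. *Main result on genomic prediction*

**Theorem 4.1:** *Let $b>0$ and $B\sim bM/(q^2\log m)$. Then*
$$\mathcal R^+(B)\longrightarrow e^{-\Phi^{-1}(b)} .$$
*For effects of unknown signs,*
$$e^{-\Phi^{-1}(b)}\le\liminf\mathcal R^\pm(B)\le\limsup\mathcal R^\pm(B)\le e^{-\Phi^{-1}(b/2)} .$$

The proof is given in Sections 6.3 and 7.4. The strategies that approach the upper bounds run in polynomial time.

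Suppose that $(\alpha-1)h^2\le\beta-1$, which holds in particular when $n\le C$. For positive effects, the budget that is necessary and sufficient for a squared accuracy $r^2=1-\mathcal R^+\in(0,1)$ is then
$$B\sim\frac{M}{q^2\log(n/m)}\left\{(1-h^2)\log\frac1{1-r^2}+h^2r^2\right\}. \tag{4}$$
This plays, for an optimally spent genotyping budget, the role that the formula of Daetwyler et al. [5] plays for a sample size.

In the proof, $q^2I(v)\log m$ is the information of one call when the unexplained variance is $v$. As QTLs are found, $v$ decreases and calls become more informative. The constraint $y^2\le\beta-1$ in (3) appears because computing a residual also costs calls. When it is active, the strategy cannot afford to identify the most extreme residuals of the population.

**Remark 1:** For unknown signs, we do not identify the exact constant in the prediction budget. Note also that all our results are first-order asymptotics, for a cost that is proportional to the number of calls.

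### 4.2. *Gene mapping*

**Theorem 4.2:** *Let $b>0$ and $B\sim bM/q^2$. Then, for effects of unknown signs,*
$$\mathcal E(B)=m^{\,1-bI(\sigma^2)+o(1)} .$$
*In particular, the minimax expected number of errors tends to $0$ if $b>1/I(\sigma^2)$, and to infinity if $b<1/I(\sigma^2)$.*

The proof is given in Sections 6.3 and 7.4. The threshold has the form $(\log m)/D$ per coordinate found in [12]. The theorem identifies the number of coordinates as $M$, and the best attainable information as $D=q^2I(\sigma^2)\log m$.

### 4.3. *Comparison with one-stage selective genotyping*

**Theorem 4.3:** *If $B=o(M/q^2)$, the minimax prediction risk over $\mathcal Q^+$, restricted to one-stage strategies, tends to $1$.*

The proof is given in Section 7.4. It covers any number of maps, any thresholds and any estimator, provided that no QTL location is known in advance. Sequential genotyping therefore saves a factor of order at least $\log m$.

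## 5. Introducing the levelling search

### 5.1. *The search on one chromosome*

Set $\Delta_k=t_{k+1}-t_k$, with $\Delta_0=\Delta_K=\infty$, and define the positive weights
$$w_k=\tfrac12(\tanh2\Delta_{k-1}+\tanh2\Delta_k).$$
Their sum is $\nu$. Let $\rho^2_{\cdot l}$ denote the vector $(\rho_{kl}^2)_k$.

**Lemma 5.1:**

*(i) For every $l$, $\sum_kw_k\rho_{kl}^2=1$.*

*(ii) The vector $\Sigma^{-1}\mathbf 1$ is positive, and $(\Sigma^{-1}\rho_{\cdot l}^2)_k\le0$ for $k\ne l$.*

*Proof.* Let $p>0$ and $r_k=e^{-p\Delta_k}$. The inverse $\Gamma$ of the matrix $(e^{-p|t_k-t_l|})$ is tridiagonal:
$$(\Gamma f)_k=\frac{f_k-r_{k-1}f_{k-1}}{1-r_{k-1}^2}+\frac{f_k-r_kf_{k+1}}{1-r_k^2}-f_k .$$
Hence $(\Gamma\mathbf 1)_k=\frac12\{\tanh(p\Delta_{k-1}/2)+\tanh(p\Delta_k/2)\}$. Taking $p=4$ gives (i), and taking $p=2$ gives the first part of (ii). For $p=2$, $f=\rho^2_{\cdot l}$ and $k>l$,
$$\frac{(\Gamma f)_k}{f_k}=-\frac1{r_{k-1}(1+r_{k-1})}+\frac{r_k^2}{1+r_k}\le-\frac12+\frac12=0 .$$
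The case $k<l$ is symmetric. ■

Fix $\delta\in(0,1)$ and a level $a>0$, and consider the following experiment. At each step we choose a marker $l$ and observe a sign $X$. Under $\mathcal H_0$ (no QTL), its conditional mean given the past is $0$. Under $\mathcal H_k$ (a QTL at marker $k$), it is $\delta'\rho_{kl}$ for some $\delta'\ge\delta$. Define
$$\Lambda_k=\sum_{\text{steps so far}}\left(\delta\rho_{kl}X-\tfrac12\delta^2\rho_{kl}^2\right),\qquad D=\Sigma^{-1}(\Lambda+a\mathbf 1).$$
The *levelling search* calls any marker $l$ with $D_l>0$. When there is none, it stops and discards the chromosome. Let $N$ be its number of calls.

**Proposition 5.2:** *The levelling search satisfies*
$$\mathrm P_{\mathcal H_k}(N<\infty)\le e^{-a}\quad(1\le k\le K),\qquad \mathrm E_{\mathcal H_0}N\le\frac{2\nu(a+\kappa\delta)}{\delta^2},$$
*where $\kappa$ depends only on the map. Any rule that satisfies the first inequalities for $\delta'=\delta$ has $\mathrm E_{\mathcal H_0}N\ge2\nu a(1-\delta^2)/\delta^2$.*

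Unlike the optimality of Chernoff's designs [4], this does not require a small error probability. We will use it with $a$ close to $0$.

*Proof.* We have $\cosh y-y\sinh y\le1-y^2/2\le e^{-y^2/2}$. Applied to $y=\delta\rho_{kl}$, this shows that $e^{-\Lambda_k}$ is a supermartingale under $\mathcal H_k$. So, whatever the markers chosen,
$$\mathrm P_{\mathcal H_k}(\Lambda_k\le-a\text{ at some step})\le e^{-a}. \tag{5}$$
At the stopping time, $\Lambda+a\mathbf 1=\Sigma D\le0$. This proves the first claim.

A call at $l$ adds $\delta Xe_l-\frac12\delta^2\Sigma^{-1}\rho^2_{\cdot l}$ to $D$, where $e_l$ is the $l$th basis vector. By Lemma 5.1(ii), $D$ starts positive, and the call can only decrease the coordinate $D_l$. That coordinate was positive, and it loses at most $\kappa\delta$. Therefore $D\ge-\kappa\delta\mathbf 1$, and thus $\Lambda\ge-(a+\kappa\delta)\mathbf 1$, at all times. By Lemma 5.1(i), $\sum_kw_k\Lambda_k$ has drift $-\delta^2/2$ per call under $\mathcal H_0$. Optional stopping gives $\frac12\delta^2\,\mathrm E_{\mathcal H_0}(N\wedge t)\le\nu(a+\kappa\delta)$ for every $t$.

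The converse follows Wald's argument [21]. Assume $\mathrm E_{\mathcal H_0}N<\infty$, and let $N_l$ count the calls at $l$. A change of measure and Jensen's inequality give, for every $k$,
$$a\le-\frac12\sum_l\mathrm E_{\mathcal H_0}N_l\,\log(1-\delta^2\rho_{kl}^2)\le\frac{\delta^2}{2(1-\delta^2)}\sum_l\rho_{kl}^2\,\mathrm E_{\mathcal H_0}N_l .$$
Multiply by $w_k$ and sum over $k$. ■

For large $a$, a fixed design handles both signs at once. Given $\eta\in(0,1)$, the *two-sided search* makes $\lceil2(1+\eta)aw_l/\delta^2\rceil$ calls at each marker $l$. It discards the chromosome if $\Lambda\le-a\mathbf 1$, both for the observations and for their opposites. By (5), a QTL of either sign is discarded with probability at most $e^{-a}$. Under $\mathcal H_0$, each $\Lambda_k$ has mean at most $-(1+\eta)a$, and Hoeffding's inequality gives
$$\mathrm P_{\mathcal H_0}(\text{not discarded})\le2Ke^{-\eta^2a/8}. \tag{6}$$

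### 5.2. *One round on the whole genome*

Fix $\eta\in(0,1)$. Let $I_\gamma$ be defined by (3), with $(\alpha-2\gamma,\beta-4\gamma)$ in place of $(\alpha,\beta)$. Choose $\gamma\in(0,1)$ so small that $\alpha-2\gamma>1$, $\beta-4\gamma>1$ and $I_\gamma\ge(1-\eta)I$. The individuals are split in advance into a fixed number of equal groups.

A round starts from a set $F$ of declared loci, a level $a$, and a bound $\bar v\in[\sigma^2,1]$ on the unexplained variance. It uses two new groups and the value
$$\delta=(1-\eta)\,qz\sqrt{I(\bar v)} .$$

1. *Estimation.* For $s\in F$, let $\hat q_s$ be the mean of $Y_jX_j(s)$ over $\lceil m^{1+\gamma}\rceil$ individuals of the first group.
2. *Selection.* In the second group, keep the $\lfloor m^{\beta-\gamma}\rfloor$ largest phenotypes, or everyone if the group is smaller. Call these individuals at the loci of $F$. Among them, keep the $\lceil m^{1+\gamma}\rceil$ largest residuals $\hat R=Y-\sum_{s\in F}\hat q_sX(s)$.
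3. *Search.* Shuffle the kept individuals and split them evenly into $\lfloor m^{\gamma/2}\rfloor$ batches. Assign each chromosome without a declared locus to a uniformly random batch, independently. Run a search of Section 5.1 on it, with a different member of its batch for each call. Interrupt the search after $(\log m)^4/\delta^2$ calls.
4. *Confirmation.* If a chromosome has not been discarded, call its $K$ markers on $\lceil(\log m)^2/\delta^2\rceil$ further members of its batch. If the largest absolute sample mean exceeds $\delta/2$, add the corresponding locus to $F$.

Step 2 is a data-driven form of the sparse map of [15]. The known genes are read on many individuals in order to decide who should be read elsewhere.

## 6. Proof of the upper bounds

A probability is *negligible* if it is $O(m^{-p})$ for every $p$, uniformly over the class. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement is negligible.

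### 6.1. *Preliminaries*

**Lemma 6.1:** *Let $R=\sigma\varepsilon+\sum_sq_sH_s$, where the $H_s$ are fair signs, all variables are independent, $|q_s|\le Aq$ and $\sum q_s^2\le h^2$. Let $v$ be the variance of $R$ and $f$ its density. For large $m$, uniformly:*

*(i) $\log f(r)=-r^2/(2v)+O(1)$ for $|r|\le m^{1/4}$;*

*(ii) $\mathrm E(H_s\mid R=r)=q_s\{r/v+O(1)\}$ for $|r|\le m^{1/4}/2$.*

*Proof.* Put $G=\sum q_sH_s$ and $\theta=r/v$. Up to a constant factor, $f(r)$ equals $\mathrm E\,e^{-(r-G)^2/(2\sigma^2)}$. The upper bound in (i) follows from $-x^2/(2\sigma^2)\le-\theta x+\sigma^2\theta^2/2$ and $\mathrm Ee^{\theta G}\le e^{\theta^2(v-\sigma^2)/2}$.

For the lower bound, give each $H_s$ the mean $q_s\theta$. The relative entropy of this change is at most
$$\sum_s\left(q_s^2\theta^2/2+q_s^4\theta^4\right)=\theta^2(v-\sigma^2)/2+O(1).$$
Under the new law, $(r-G)^2$ has mean at most $\sigma^4\theta^2+h^2$. Jensen's inequality yields $\log f(r)\ge-v\theta^2/2-O(1)$.

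Next, completing the square gives, for all real $\lambda$,
$$\mathrm E\left(e^{\lambda\varepsilon/\sigma-\lambda^2/(2\sigma^2)}\,\middle|\,R=r\right)=\frac{f(r-\lambda)}{f(r)} . \tag{7}$$
Take $\lambda=\pm1$, and use (i) and Jensen's inequality. For $|r|\le m^{1/4}-1$, we obtain
$$-(\log f)'(r)=\mathrm E(\varepsilon/\sigma\mid R=r)=r/v+O(1).$$
Apply this to the density $f_s$ of $R-q_sH_s$. Part (ii) then follows from
$$\mathrm E(H_s\mid R=r)=\tanh\left\{\tfrac12\log\frac{f_s(r-q_s)}{f_s(r+q_s)}\right\}.\qquad\blacksquare$$

### 6.2. *Study of one round*

In this subsection we assume that
$$F\subset S,\qquad v:=\sigma^2+\sum_{s\in S\setminus F}q_s^2\le\bar v . \tag{8}$$
Let $y_1$ be the largest phenotype rejected in the first selection of Step 2, with $y_1=-\infty$ if there is none. Let $y_2$ be the largest residual rejected in the second selection.

Given $(\hat q,y_1,y_2)$, the shuffled kept individuals are i.i.d., with the law of an individual conditioned on
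$$\Omega_{\rm sel}=\{Y>y_1,\ \hat R>y_2\}.$$
Their chromosomes without a QTL keep their original law and remain independent.

**Lemma 6.2:** *W.o.p., the value of $(\hat q,y_1,y_2)$ is such that, for every $s=(c,k)\in S\setminus F$ and every $l$,*
$$\mathrm E\{X(c,l)\mid\Omega_{\rm sel}\}=\operatorname{sign}(q_s)\,\delta_s\rho_{kl}\qquad\text{with }\delta_s\ge\delta .$$

*Proof.* Write $G=\sum_{s\in F}q_sX(s)$ and $R=Y-G$. These variables are independent. Let $V=\operatorname{Var}Y\le1$ and $\varrho=v/V\ge v$.

By sub-Gaussian concentration, $\max_{F}|\hat q_s-q_s|\le m^{-1/2-\gamma/4}$ w.o.p. Then $\sum_F(\hat q_s-q_s)^2\le m^{-\gamma/2}$, so $|\hat R-R|\le1$ w.o.p. for a new individual.

Let $(x,y)$ maximize the problem defining $I_\gamma(\varrho)$. Then $x^2+y^2=\alpha-1-2\gamma$ and $x^2\ge\alpha-\beta+2\gamma$. Put
$$p_1=x\sqrt\varrho+y\sqrt{1-\varrho},\qquad p_2=x\sqrt{1-\varrho}-y\sqrt\varrho .$$
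In the first case of the explicit formula for $I_\gamma$, we have $p_2=0$. In the second case, $p_2>0$ and $V-v$ is bounded away from zero. In both cases,
$$\mathrm P\left(R\ge p_1z\sqrt v,\ \ G\ge p_2z\sqrt{V-v}\right)\ge m^{-p_1^2-p_2^2-o(1)}=m^{1+2\gamma-\alpha-o(1)} . \tag{9}$$
For $R$, this follows from Lemma 6.1(i). For $G$, we use symmetry if $p_2=0$. Otherwise we use Kolmogorov's lower exponential bound [19]: a standardized sum of independent centred terms, each bounded by $o(1/t)$, exceeds $t\to\infty$ with probability at least $e^{-(1+o(1))t^2/2}$.

So w.o.p. the group contains more than $\lceil m^{1+\gamma}\rceil$ individuals in the event (9). They all satisfy $Y\ge xz\sqrt V$. The expected number of individuals with such a phenotype is at most $nm^{-x^2}\le m^{\beta-2\gamma+o(1)}$. Hence w.o.p. they all pass the first selection, and
$$y_2\ge p_1z\sqrt v-1 .$$

Also, $\mathrm P(\Omega_{\rm sel})\ge n^{-2}$ w.o.p. Otherwise, in one of the two selections, at least $m$ out of at most $n$ i.i.d. values would fall in an upper tail of probability $1/n$. Negligible events therefore remain negligible given $\Omega_{\rm sel}$. In particular, $y_2-1\le R\le m^{1/4}/2$ w.o.p. given $\Omega_{\rm sel}$.

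The event $\Omega_{\rm sel}$ is determined by $R$ and the genotypes in $F$, and these genotypes are independent of $(R,X(s))$. Lemma 6.1(ii) gives
$$\mathrm E\{X(s)\mid\Omega_{\rm sel}\}/q_s\ge p_1z/\sqrt v-O(1).$$
By the monotonicity properties of Section 3.1,
$$p_1^2/v=\varrho I_\gamma(\varrho)/v\ge I_\gamma(v)\ge(1-\eta)I(\bar v).$$
Thus $\delta_s\ge\delta$ for large $m$. Last, given $X(s)$, chromosome $c$ is independent of $\Omega_{\rm sel}$, and $X(c,l)$ has mean $\rho_{kl}X(s)$. ■

**Lemma 6.3:** *Assume (8), and consider one of the following rounds.*

*(a) The effects are positive, $a$ is fixed, and the levelling search is used. Set $\chi=1$.*

*(b) The level $a$ is fixed. The levelling search is run for $X$ and then, on other individuals, for $-X$. A chromosome is discarded if both searches discard it. Set $\chi=2$.*

*(c) The level $a$ is a fixed multiple of $\log m$, and the two-sided search is used. Set $\chi=1+\eta$.*

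*Each $s\in S\setminus F$ is missed with probability at most $e^{-a}$ plus a negligible term. W.o.p., the new set $F'$ satisfies*
$$F'\subset S,\qquad\sum_{S\setminus F'}q_s^2\le e^{-a}\sum_{S\setminus F}q_s^2+o(1),$$
*and the number of calls is at most*
$$\frac{\chi+o(1)}{(1-\eta)^2}\cdot\frac a{I(\bar v)}\cdot\frac M{q^2\log m}. \tag{10}$$

*Proof.* Condition on a value of $(\hat q,y_1,y_2)$ as in Lemma 6.2. No chromosome exhausts its batch, so each one sees the experiment of Section 5.1, up to the sign of its effect.

In Step 4, the absolute mean at a QTL is at least $\delta$. It exceeds the other absolute means on its chromosome by at least $\delta(1-\max_{k\ne l}\rho_{kl})$. By Hoeffding's inequality, this step errs on some chromosome with probability at most $2KCe^{-\kappa(\log m)^2}$, which is negligible. Together with (5), this gives $F'\subset S$ and the bound on the probability of a miss.

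W.o.p., each batch is assigned $O(m^{1-\gamma/2})$ QTLs. Given the assignment, the contributions of the batches to $\sum_{S\setminus F'}q_s^2$ are independent and are $O(m^{-\gamma/2})$. By Hoeffding's inequality, their sum exceeds its mean by $m^{-\gamma/8}$ only with negligible probability.

It remains to count the calls. The chromosomes without a QTL have independent costs, each $O((\log m)^4/\delta^2)$. Such a chromosome reaches Step 4 with probability $O((\log m)^{-4})$, by Proposition 5.2 and Markov's inequality, or by (6). Its mean cost is therefore at most $(\chi+o(1))2\nu a/\delta^2$. Hoeffding's inequality bounds the total cost of these chromosomes by (10), w.o.p. The QTL chromosomes and Steps 1 and 2 cost $O(m^{2+\gamma}+m^{\beta+1-\gamma})$, which is of smaller order. ■

### 6.3. *Upper bounds in Theorems 4.1 and 4.2*

If the budget runs out, the strategy returns $\hat g=0$ or $\hat S=\emptyset$. It also replaces $\hat g$ by $0$ if $\|\hat g\|>1$. The losses are then at most polynomial in $m$, so negligible events can be ignored.

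**Theorem 4.1.** Let $a<\Phi^{-1}(b)$. Starting from $F=\emptyset$, run $J$ rounds of type (a) at level $a/J$, with
$$\bar v_i=\min\{1,\ \sigma^2+h^2e^{-ia/J}+\eta\},\qquad i=0,\dots,J-1 .$$
By induction, (8) holds w.o.p. in every round. Divided by $M/(q^2\log m)$, the total cost is at most
$$\frac{1+o(1)}{(1-\eta)^2}\sum_{i<J}\frac{a/J}{I(\bar v_i)} .$$
For large $J$ and small $\eta$, this is close to $\Phi(a)$, hence smaller than $b$.

Repeat Step 1 on a last group, and return $\hat g=\sum_F\hat q_sX(s)$. W.o.p., $\|\hat g-g\|^2\le h^2e^{-a}+o(1)$. Now let $a\uparrow\Phi^{-1}(b)$. For $\mathcal Q^\pm$, use rounds of type (b), which doubles the cost.

**Theorem 4.2.** Let $0<a_0<bI(\sigma^2)$, and run two rounds of type (c). The first has $\bar v=1$ and $a=\eta\log m$. W.o.p., it leaves an unexplained variance $\sigma^2+o(1)$. The second has $\bar v=\sigma^2+\eta$ and $a=a_0\log m$.

By (10), the budget suffices when $\eta$ is small. The final set $F$ has an expected number of errors at most $m^{1-a_0}$ plus a negligible term. Let $a_0\uparrow bI(\sigma^2)$. ■

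## 7. Proof of the lower bounds

The proof has four parts:

1. a change of measure, which relates the chance of missing a QTL to the information collected;
2. a law of large numbers for the fraction of QTLs that have hardly been examined;
3. a bound on the information of a call, in terms of this fraction;
4. the combination of these bounds.

We use the following prior on $\mathcal Q^+$. There are $m$ QTLs $s_1,\dots,s_m$, all of effect $q$, on distinct chromosomes chosen uniformly at random. Their markers are drawn independently with probabilities $w_k/\nu$.

It suffices to bound the Bayes risk of deterministic strategies that make exactly $B$ distinct calls. We may assume $C\le B\le\kappa Cm$, enlarging $B$ if necessary in Theorem 4.3. Let $j_i$ be the individual concerned by the $i$th call.

### 7.1. *Change of measure*

As in [2], we compare models that differ by one signal. Deleting a QTL would change the law of the phenotypes, so we hide it instead.

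For $d\in\{0,1,2\}$, let $\mathrm P_d$ be the law under which the terms $qX_j(s_p)$, $p\le d$, of the phenotypes are replaced by $qH_{jp}$. The $H_{jp}$ are independent fair signs that no call can reveal. Thus $\mathrm P_0$ is the true law.

Under $\mathrm P_d$, a chromosome is *free* if it carries none of $s_{d+1},\dots,s_m$. For a function $W$ of the loci, set
$$\langle W\rangle_d=\frac1{\nu(C-m+d)}\sum_{c\text{ free}}\sum_kw_kW(c,k).$$
Let $\mathcal A_d(t)$ be generated by $s_{d+1},\dots,s_m$, all the genotypes on their chromosomes, the phenotypes and the first $t$ calls.

The next quantities depend on $d$, although the notation does not show it. Put
$$R_j=Y_j-q\sum_{p>d}X_j(s_p),\qquad \vartheta_j=\begin{cases}qR_j/\sigma^2&\text{if }d=0,\\ \mathrm E_d(H_{jd}\mid R_j)&\text{if }d=1,2.\end{cases}$$
The event $\{\max_j|R_j|\le z\sqrt{\alpha+1}\}$ belongs to $\mathcal A_d(0)$. Its probability tends to one under $\mathrm P_0,\dots,\mathrm P_d$. All the estimates below are made on these events.

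For $d=1$, we have $\vartheta_j=\tanh(qR_j/\sigma^2)$. For $d=2$, $\vartheta_j$ is a weighted average of the two values $\tanh\{q(R_j\pm q)/\sigma^2\}$. In all cases,
$$\vartheta_j=qR_j/\sigma^2+O(q^2)=O(qz). \tag{11}$$

Let $\hat X_j(c,k;t)$ be the mean of $X_j(c,k)$ under Haldane's law, given the calls made up to time $t$ on chromosome $c$ of individual $j$. Define
$$L_t(c,k)=\prod_j\left\{1+\vartheta_j\hat X_j(c,k;t)\right\},\qquad\tau(t)=\frac1{2M}\sum_{i\le t}\vartheta_{j_i}^2 .$$

Let $d\ge1$. Given $s_d=(c,k)$ and $s_{d+1},\dots,s_m$, the law of all genotypes and phenotypes under $\mathrm P_{d-1}$ has density $\prod_j\{1+\vartheta_jX_j(c,k)\}$ with respect to $\mathrm P_d$. Under $\mathrm P_d$, the free chromosomes of the individuals are mutually independent and independent of $\mathcal A_d(0)$. They stay conditionally independent when entries are revealed adaptively. So the density on $\mathcal A_d(t)$ is $L_t(c,k)$. For any nonnegative $\mathcal A_d(t)$-measurable function $W$ of the loci, we get
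$$\mathrm E_{d-1}W(s_d)=\mathrm E_d\langle WL_t\rangle_d . \tag{12}$$

Now consider a call at $(j,c,l)$. The new value of $\hat X_j(c,k)$ is affine in the answer, with a slope in $[0,\rho_{kl}]$. This is clear for $k=l$. For $k\ne l$, the Markov property leaves three cases:

- The slope is $0$ if $k$, or a marker between $k$ and $l$, has already been called.
- Otherwise, it is $\rho_{kl}$ if no marker beyond $k$ has been called.
- In the remaining case, it is $\rho_{kl}(1-\rho_{kl'}^2)/(1-\rho_{ll'}^2)$, where $l'$ is the nearest called marker beyond $k$.

The last case is the interpolation of [1]. The conditional mean is an odd function of two signs, so it equals the linear regression on them.

Consequently, under $\mathrm P_d$, for any $d$ and any free $c$, the call multiplies $L(c,k)$ by $1+\xi$, where, given the past,
$$\mathrm E_d\,\xi=0,\qquad|\xi|\le3|\vartheta_j|,\qquad\mathrm E_d\,\xi^2\le(1+o(1))\,\vartheta_j^2\rho_{kl}^2 . \tag{13}$$

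**Lemma 7.1:** *Let $t\le B$ be deterministic, and let $\mathcal N$ be a random set of loci with $\langle1_{\mathcal N}\rangle_d=o_P(1)$. Under $\mathrm P_d$,*
$$\langle L_t1_{\mathcal N^c}\rangle_d\ge\exp\{-(1+o_P(1))\,\tau(t)-o_P(1)\}.$$

*Proof.* By (13) and Lemma 5.1(i), the $i$th increment of $\langle\log L\rangle_d$ has conditional mean at least $-(1+o(1))\vartheta_{j_i}^2/(2M)$. The increments are $O(qz/C)$, so the martingale part has variance $O(Bq^2z^2/C^2)=o(1)$. Hence
$$\langle\log L_t\rangle_d\ge-(1+o(1))\tau(t)-o_P(1).$$
Put $\mu=\langle1_{\mathcal N}\rangle_d$. Since $\log x\le\sqrt x$ and $\langle L_t\rangle_d$ has mean one,
$$\langle1_{\mathcal N}\log L_t\rangle_d\le\sqrt{\mu\langle L_t\rangle_d}=o_P(1).$$
We conclude with Jensen's inequality:
$$\langle L_t1_{\mathcal N^c}\rangle_d\ge(1-\mu)\exp\left\{\frac{\langle1_{\mathcal N^c}\log L_t\rangle_d}{1-\mu}\right\}.\qquad\blacksquare$$

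### 7.2. *Study of the lightly genotyped QTLs*

Set $T=\sqrt{mB/C}=O(m)$. A chromosome, and any locus on it, is *light* at time $t$ if the chromosome has received fewer than $T$ calls, all individuals together. Under $\mathrm P_d$, let
$$U(t)=m^{-1}\,\#\{p>d:\ s_p\text{ is light at time }t\}.$$

In this subsection we assume $B=o(Cm)$. Then $T=o(m)$, and at most $B/T=o(C)$ chromosomes are not light. Stop $L(c,k)$ when $c$ ceases to be light. From (11) and (13), we obtain
$$\mathrm E_d\langle L_t^21_{\rm light}\rangle_d\le e^{\kappa Tq^2z^2}=m^{o(1)} . \tag{14}$$

**Lemma 7.2:** *Every predictor satisfies $\mathrm E_0\|\hat g-g\|^2/h^2\ge\mathrm E_0U(B)-o(1)$.*

*Proof.* By projection, we may assume $\|\hat g\|\le h$. Let $\hat g_c$ be the projection of $\hat g$ on the centred functions of chromosome $c$. These spaces are orthogonal. Fix $\eta\in(0,1)$, and flag $c$ if $\|\hat g_c\|>\eta q$.

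At most $m/\eta^2$ chromosomes are flagged. Each QTL on an unflagged chromosome contributes at least $(1-\eta)^2q^2$ to the loss. By (12), (14) and the Cauchy–Schwarz inequality,
$$\mathrm P_0(s_1\text{ is flagged and light at time }B)\le\left\{m^{1+o(1)}/(\eta^2C)\right\}^{1/2}+o(1)\longrightarrow0 .$$
Use exchangeability, and let $\eta\to0$. ■

**Lemma 7.3:** *Suppose that $B=O(M/(q^2\log m))$. For every deterministic $t\le B$, we have $U(t)\ge e^{-\tau(t)}-o_P(1)$ under $\mathrm P_0$.*

*Proof.* Put $Z_d=\langle\min(L_t,\sqrt m)1_{\rm light}\rangle_d$. Apply Lemma 7.1 to the set of loci that are not light or have $L_t>\sqrt m$. By (11), $\tau(B)$ is bounded by a constant $\kappa_0$. Therefore
$$Z_d\ge e^{-\tau(t)}-o_P(1)\quad\text{under }\mathrm P_d . \tag{15}$$
Set $\bar Z_d=\max(Z_d,e^{-\kappa_0}/2)$, so that $\mathrm P_d(\bar Z_d=Z_d)\to1$.

We need two facts, for $d=1,2$. First, (12) and (14) give
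$$\mathrm E_{d-1}\left(W1_{s_d\text{ light}}\right)=\mathrm E_d(WZ_d)+o(1)$$
for uniformly bounded $\mathcal A_d(t)$-measurable variables $W$.

Second, compute $Z_{d-1}$ and $Z_d$ from the same data, drawn from $\mathrm P_{d-1}$. The two versions of $R_j$ differ by $\pm q$, so the two versions of $\vartheta_j$ differ by $O(q^2)$. On a light chromosome, at most $T$ factors of $L_t$ differ from one, and $Tq^2\to0$. There is also one more free chromosome for $d$ than for $d-1$. Hence
$$Z_d=(1+o(1))Z_{d-1}+O(\sqrt m/C),$$
and $1/\bar Z_d-1/\bar Z_{d-1}=o(1)$ uniformly.

By exchangeability and these two facts,
$$\mathrm E_0\frac{U(t)}{\bar Z_0}=\mathrm E_0\frac{1_{s_1\text{ light}}}{\bar Z_1}+o(1)=\mathrm E_1\frac{Z_1}{\bar Z_1}+o(1)=1+o(1).$$
In the same way,
$$\begin{aligned}\mathrm E_0\frac{U(t)^2}{\bar Z_0^2}&=\mathrm E_0\frac{1_{s_1,s_2\text{ light}}}{\bar Z_1^2}+o(1)=\mathrm E_1\frac{Z_11_{s_2\text{ light}}}{\bar Z_1^2}+o(1)\\&\le\mathrm E_1\frac{1_{s_2\text{ light}}}{\bar Z_2}+o(1)=\mathrm E_2\frac{Z_2}{\bar Z_2}+o(1)\le1+o(1).\end{aligned}$$
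So $U(t)/\bar Z_0\to1$ in $L^2$, and (15) concludes the proof. ■

### 7.3. *Study of the individuals that a strategy can reach*

**Lemma 7.4:** *Let $d\in\{0,1\}$ and $\eta_0>0$. With $\mathrm P_d$-probability tending to one, for all $t<t'\le B$,*
$$\tau(t')-\tau(t)\le(t'-t)\,\frac{q^2\log m}M\left\{I\big(\sigma^2+h^2U(t')\big)+\eta_0\right\}+\eta_0 .$$

*Proof.* By (11), $\vartheta_j=q\varepsilon_j/\sigma+O(q^2)$. We must therefore bound the noise of the individuals called. Fix a small $\eta>0$.

*An exponential martingale.* Say that $s_p$, with $p>d$, is *exposed* in individual $j$ once $j$ has been called on its chromosome. We use a filtration indexed by $\{-1,0,\dots,B,\infty\}$. The field $\mathcal G_{-1}$ contains the QTL locations. For $0\le t\le B$, the field $\mathcal G_t$ adds the phenotypes, the first $t$ calls and the exposed QTL genotypes. The field $\mathcal G_\infty$ contains everything.

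For $0\le t\le B$, define
$$r_j(t)=Y_j-q\sum_{s_p\text{ exposed in }j}X_j(s_p),\qquad u_j(t)=\frac1{1-q^2\,\#\{\text{QTLs exposed in }j\}},$$
and $\theta_j(t)=r_j(t)u_j(t)$. Set $(\theta_j,u_j)=(0,0)$ at time $-1$, and $(\theta_j,u_j)=(\varepsilon_j/\sigma,1/\sigma^2)$ at time $\infty$.

Given $\mathcal G_t$, the noise and the remaining signs in the phenotype of $j$ have their original law, conditioned on their weighted sum being $r_j(t)$. By (7) and Lemma 6.1(i), the positive martingale
$$\mathcal M_\lambda(t)=\mathrm E_d\left(e^{\lambda\varepsilon_j/\sigma-\lambda^2/(2\sigma^2)}\,\middle|\,\mathcal G_t\right)$$
satisfies
$$\log\mathcal M_\lambda(t)=\lambda\theta_j(t)-\tfrac12\lambda^2u_j(t)+O(1) \tag{16}$$
whenever $|\lambda|$ and $|r_j(t)|$ are at most $m^{1/4}/2$. At times $-1$ and $\infty$, (16) is exact.

W.o.p., no $|r_j|$ ever exceeds $m^{1/4}/4$. At time $0$, this holds because $Y_j$ is sub-Gaussian. Afterwards, $r_j$ moves by at most $q$ per call, so we can apply (16) and the maximal inequality with $\lambda=\pm1$.

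For stopping times $\pi\le\pi'$, define
$$\omega_j(\pi,\pi')=\max_{\pi\le t\le\pi'}\frac{|\theta_j(t)-\theta_j(\pi)|}{z\sqrt{u_j(t)-u_j(\pi)+\eta}} .$$
By convention, it is $0$ if $|r_j|$ has exceeded $m^{1/4}/4$ by time $\pi'$. For each fixed $\zeta\ge0$,
$$\mathrm P_d\left\{\omega_j(\pi,\pi')^2\ge\zeta\,\middle|\,\mathcal G_\pi\right\}\le\kappa m^{-\zeta}. \tag{17}$$
To see this, suppose that the level $\zeta>0$ is reached at a time $t$ with $(k-1)\eta\le u_j(t)-u_j(\pi)<k\eta$. By (16), $\mathcal M_\lambda(t)/\mathcal M_\lambda(\pi)\ge m^\zeta/\kappa$ for one of the two values $\lambda=\pm z\sqrt{\zeta/(k\eta)}$. There are boundedly many possible integers $k$, so the maximal inequality gives (17).

*Exceptional calls.* Let $\pi_j$ be the first time at which more than $\eta m$ QTLs are exposed in $j$. Let $\pi_j'\ge\pi_j$ be the first time at which more than $\eta m$ QTLs have been exposed in $j$ by calls on chromosomes that were then light. Both times are capped at $B$.

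Each QTL chromosome receives at most $T+1$ calls while it is light. Counting calls therefore gives
$$\#\{j:\pi_j<B\}\le\frac B{\eta m}\le m^{\beta+o(1)},\qquad\#\{j:\pi_j'<B\}\le\frac{T+1}\eta=O(m). \tag{18}$$
Put $x_j=\omega_j(-1,\pi_j)$ and $y_j=\omega_j(\pi_j,B)$. Individual $j$ is *exceptional* if one of the following holds:

- $x_j^2+y_j^2>\alpha-1+\eta$;
- $y_j^2>\beta-1+\eta$;
- $\pi_j'<B$ and $\omega_j(\pi_j',\infty)^2>\eta$.

For the first event, split the range of $x_j^2$ into intervals of length $\eta/2$ and apply (17) twice. Its probability is at most $\kappa m^{-(\alpha-1+\eta/2)}$. For the other two events, combine (17) with (18), noting that $y_j=0$ when $\pi_j=B$. The expected number of exceptional individuals is thus at most $m^{1-\eta/2+o(1)}$.

Call $i$ is *exceptional* if $j_i$ is exceptional, or if $\omega_{j_i}(i-1,\infty)^2>\eta$. An individual receives at most $CK$ calls, and $j_i$ is $\mathcal G_{i-1}$-measurable. By (17), the expected number of exceptional calls is at most $m^{\beta+1-\eta/2+o(1)}$. Each adds $O(q^2z^2/M)$ to $\tau$, so their total contribution is $o_P(1)$.

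*The other calls.* Let $i$ be a call that is not exceptional. Write
$$j=j_i,\qquad i_1=\pi_j\wedge(i-1),\qquad i_2=\pi_j'\wedge(i-1),\qquad v=\sigma^2+h^2U(i-1).$$
At time $i_1$, at most $\eta m+1$ QTLs are exposed in $j$. Hence $1\le u_j(i_1)\le1+O(\eta)$.

The $mU(i-1)$ QTLs that are light at time $i-1$ were light at all earlier times. So at most $\eta m+1$ of them are exposed in $j$ at time $i_2$. Hence $u_j(i_2)\le1/v+O(\eta)$.

Moreover, $\omega_j(i_2,\infty)^2\le\eta$, whether $i_2=i-1$ or $i_2=\pi'_j$. Cutting the path of $\theta_j$ at $i_1$ and $i_2$, we obtain
$$\frac{|\varepsilon_j|}{\sigma z}\le x_j+y_j\sqrt{1/v-1}+O(\sqrt\eta)\le\sqrt{I(v)}+O(\sqrt\eta),$$
by the definition (3) of $I$.

This call therefore adds at most $(q^2\log m/M)\{I(v)+O(\sqrt\eta)\}$ to $\tau$. Both $U$ and $I$ are nonincreasing, so $I(v)\le I(\sigma^2+h^2U(t'))$ for $i\le t'$. Taking $\eta$ small proves the lemma. ■

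### 7.4. *End of the proofs*

**Theorem 4.1.** Let $\Psi(x)=I(\sigma^2+h^2e^{-x})=1/\Phi'(x)$. This function is uniformly continuous, bounded, and bounded away from zero. Fix an integer $J$, and put $\tau_k=\tau(\lfloor kB/J\rfloor)$.

By Lemmas 7.3 and 7.4, with $\mathrm P_0$-probability tending to one,
$$\tau_{k+1}-\tau_k\le\frac bJ\,\Psi(\tau_{k+1})+\frac1{J^2},\qquad 0\le k<J .$$
These increments are $O(1/J)$. It follows that
$$\Phi(\tau_{k+1})-\Phi(\tau_k)\le(b+\epsilon_J)/J,$$
where $\epsilon_J\to0$ as $J\to\infty$. Sum over $k$, and let $J\to\infty$ after $m$. We get $\tau(B)\le\Phi^{-1}(b)+o_P(1)$.

Lemma 7.3 now gives $U(B)\ge e^{-\Phi^{-1}(b)}-o_P(1)$, and Lemma 7.2 gives the lower bound on $\mathcal R^+(B)$. It also holds for $\mathcal R^\pm(B)$, since $\mathcal Q^+\subset\mathcal Q^\pm$. ■

**Theorem 4.2.** We may assume $\#\hat S\le2m$, because under the prior the empty set does better than any larger set. By exchangeability and (12),
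$$\mathrm E_0\,\#(\hat S\triangle S)\ge m\,\mathrm P_0(s_1\notin\hat S)=m\,\mathrm E_1\langle L_B1_{\hat S^c}\rangle_1 .$$
Since $I\le I(\sigma^2)$, Lemma 7.4 gives $\tau(B)\le\{bI(\sigma^2)+o_P(1)\}\log m$ under $\mathrm P_1$. Apply Lemma 7.1 with $\mathcal N=\hat S$. The right-hand side above is then at least $m^{1-bI(\sigma^2)-o(1)}$. ■

**Theorem 4.3.** For a one-stage strategy, the set of chromosomes that are light at time $B$ is a function of the phenotypes. Under the prior, the phenotypes are independent of the QTL locations. Hence
$$\mathrm E_0U(B)\ge1-\frac B{TC}\longrightarrow1 .$$
By Lemma 7.2, the risk is at least $1-o(1)$. The predictor $\hat g=0$ has risk at most $1$. ■

## References

[1] Azaïs, J.M., Delmas, C., and Rabier, C.E. (2014). Likelihood ratio test process for Quantitative Trait Locus detection. *Statistics*, **48(4)** 787-801.

[2] Castro, R.M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, **20(4)** 2217-2246.

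[3] Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011). Efficient learning with partially observed attributes. *J. Mach. Learn. Res.*, **12** 2857-2878.

[4] Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.*, **30** 755-770.

[5] Daetwyler, H.D., Villanueva, B., and Woolliams, J.A. (2008). Accuracy of predicting the genetic risk of disease using a genome-wide approach. *PLoS One*, **3(10)** e3395.

[6] Darvasi, A. and Soller, M. (1992). Selective genotyping for determination of linkage between a marker locus and a quantitative trait locus. *Theor. Appl. Genet.*, **85** 353-359.

[7] Haupt, J., Castro, R.M., and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, **57** 6222-6235.

[8] Hazan, E. and Koren, T. (2012). Linear regression with limited observation. arXiv:1206.4678.

[9] Lander, E.S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, **121** 185-199.

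[10] Lebowitz, R.J., Soller, M., and Beckmann, J.S. (1987). Trait-based analyses for the detection of linkage between marker loci and quantitative trait loci in crosses between inbred lines. *Theor. Appl. Genet.*, **73** 556-562.

[11] Leinster, T. (2013). The magnitude of metric spaces. *Documenta Mathematica*, **18** 857-905.

[12] Malloy, M.L. and Nowak, R.D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, **60(12)** 7862-7873.

[13] Motro, U. and Soller, M. (1993). Sequential sampling in determining linkage between marker loci and quantitative trait loci. *Theor. Appl. Genet.*, **85** 658-664.

[14] Murata, T. and Suzuki, T. (2018). Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765.

[15] Rabier, C.E. (2022). The AdaptSgenoLasso, an extended version of the SgenoLasso, for gene mapping and for genomic prediction using the extremes. Manuscript, October 2022.

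[16] Rabier, C.E. and Delmas, C. (2021). The SgenoLasso and its cousins for selective genotyping and extreme sampling: application to association studies and genomic selection. *Statistics*, **55(1)** 18-44.

[17] Satagopan, J.M., Sen, S., and Churchill, G.A. (2007). Sequential quantitative trait locus mapping in experimental crosses. *Stat. Appl. Genet. Mol. Biol.*, **6** Article 12.

[18] Sen, S., Satagopan, J.M., and Churchill, G.A. (2005). Quantitative trait locus study design from an information perspective. *Genetics*, **170(1)** 447-464.

[19] Stout, W.F. (1974). *Almost Sure Convergence.* Academic Press, New York.

[20] Tao, R., Zeng, D., and Lin, D.Y. (2020). Optimal designs of two-phase studies. *J. Amer. Statist. Assoc.*, **115** 1946-1959.

[21] Wald, A. (1947). *Sequential Analysis.* Wiley, New York.
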